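# Error Probability Bounds for Quantum Relay Trees with Crummy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary hypothesis testing in a balanced binary relay tree whose sensors are classical and whose links each carry one quantum system of fixed dimension $d\ge2$. The $N$ sensors are independent and identical. Each fails with probability $q_0$, and otherwise produces a bit whose Type I and Type II error probabilities are bounded away from $0$ and sum to $1-\eta$. Relays and links are noiseless, and no entanglement is shared in advance. We prove that the total error probability, optimized over all fusion rules, converges to $0$ if and only if
$$\frac{N(1-q_0)\,\eta^2}{(\log(2/\eta))^{1/(d-1)}}\to\infty .$$
With one qubit per link, a sufficiently small fixed error probability therefore takes $\Theta(\eta^{-2}\log(1/\eta))$ working sensors as $\eta\to0$. One bit per link is known to require $\Omega(\eta^{-3.27})$, and we show that no classical alphabet of fixed size matches the qubit. We also show that for sensors of fixed quality, qubits leave the decay exponent $\sqrt N$ unchanged.

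## 1. Introduction

In *decentralized detection* [1], a fusion center chooses between two hypotheses using short summaries of measurements made elsewhere. How well it can do depends on the network that carries the summaries.

In the *parallel architecture*, the error probability is exponentially small in the number $N$ of independent sensors [2]. In the *tandem*, it decays sub-exponentially [3]. Trees of bounded height retain exponential decay [4].

The basic example of unbounded height is the balanced binary relay tree with one-bit messages. Its error probability converges to $0$ [5] with decay exponent $\sqrt N$ [6]. Larger alphabets are studied in [8]. Zhang, Pezeshki, Moran, Howard, and Chong [7] found the same exponent for *crummy* sensors, which fail at random.

These authors also asked how bad the sensors may become before detection is impossible. Suppose that the two error probabilities of a sensor are bounded away from $0$ and sum to $1-\eta$. A centralized detector then needs on the order of $\eta^{-2}$ working sensors, and [7, Proposition 8] states that the one-bit tree has the same threshold.

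The sufficiency part of that statement does not hold. When the recursion $L_{k+2}=a_kL_k^2$ of [7] is unrolled, the factors $a_k$ must be raised to growing powers. In fact, a deterministic one-bit tree is a read-once formula with two-input gates. For fixed $p\in(0,1)$, such a formula needs $\Omega(\eta^{-\kappa})$ inputs to distinguish Bernoulli$(p)$ from Bernoulli$(p+\eta)$ with both errors at most $1/4$, where $\kappa=1/\log_2(\sqrt5-1)\approx3.27$ [10], [11]. Valiant's construction [12] attains this exponent.

In this paper, we show that the threshold proposed in [7] becomes correct, up to one logarithm, if each bit is replaced by a qubit. We also show that the logarithm cannot be removed. For noiseless messages of any fixed dimension $d$, with no prior entanglement, the exact overhead is of order $(\log(1/\eta))^{1/(d-1)}$. The data and the final decision remain classical.

The closest earlier results concern a single quantum system that meets classical inputs one after another. Galvão and Hardy [13] showed that a qubit can then replace arbitrarily many bits. Aaronson and Drucker [14] showed that it can sense an arbitrarily small bias in a coin. In both works each input rotates the qubit slightly. A relay in a tree has no classical input with which to control a rotation, and must instead merge two mixed states. Lossless merging is known when the state under each hypothesis is pure [15], but informative messages prepared from our sensors are never pure.

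Our fusion rule is a truncation of the beam-splitter sum in the quantum central limit theorem [16]. The main new step is a lower bound on the Fisher information lost by *every* rule. The representation of a qubit by a hidden classical bit in Section 4 is Matsumoto's reverse test [17]. We combine it with the length–width argument of Moore and Shannon [9].

## 2. Problem Formulation

We test $H_0$ against $H_1$ in a balanced binary tree with $N$ leaves. Each leaf is a sensor that fails with probability $q_0<1$, independently of everything else. A working sensor produces a bit with Type I error probability $\alpha_0$ and Type II error probability $\beta_0$. The bits are independent under each hypothesis. Throughout, we assume that
$$\eta:=1-\alpha_0-\beta_0>0,\qquad \alpha_0,\beta_0\ge\gamma, \tag{1}$$
where $\gamma>0$ is fixed.

A message is a state (density matrix) on $\mathbb C^d$, where $d\ge2$ is fixed. A working sensor sends a state that depends on its bit. A failed sensor is silent, and so is a relay that receives nothing. Every other relay applies a quantum channel to what it receives and sends the output to its parent. The channel may depend on the node and on which children are silent. The fusion center decides by a measurement.

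Nodes share no entanglement in advance. Shared randomness would not help, since it can be fixed at its best value. Classical messages with $d$ symbols are a special case of the model.

Let $P_N$ be the infimum, over all strategies, of the sum of the two error probabilities at the fusion center. Write
$$n=N(1-q_0),\qquad \Lambda=\big(\log(2/\eta)\big)^{1/(d-1)},\qquad T=n\eta^2/\Lambda .$$
Here $\log$ is to base 2. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\gamma$ and may change from line to line.

A node is at *stage* $k$ if its height is $k+\lceil\log\frac1{1-q_0}\rceil$. The expected number of working sensors below it lies in $[2^k,2^{k+1})$. Hence a stage-0 node has data with probability at least $1-1/e$. If $n\ge1$, the fusion center is at stage $h=\lfloor\log n\rfloor$.

A simple qubit rule shows where the logarithm comes from. Let a relay map $|00\rangle$ to $|0\rangle$ and $(|01\rangle+|10\rangle)/\sqrt2$ to $|1\rangle$ coherently, and output $|0\rangle$ on the orthogonal complement. If both children send $\begin{pmatrix}1-\nu&m\\ m&\nu\end{pmatrix}$, the output has the same form, with
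$$(m',\nu')=\big(\sqrt2\,(1-\nu)\,m,\ \ \nu(1-\nu)+m^2\big).$$
The signal $m$ grows by almost the ideal factor $\sqrt2$. To keep this up for $k$ levels we need $\nu$ of order $1/k$. However, a sensor can supply only a signal of order $\eta\sqrt\nu$. We will prove that no rule escapes this conflict.

## 3. The evolution of the signal and of the Fisher information

We first extend the rule above to every $d$. Regard $\mathbb C^d$ as the span of the first $d$ vectors of the basis $|0\rangle,|1\rangle,\dots$, and let $a|i\rangle=\sqrt i\,|i-1\rangle$.

A relay passes its two inputs through a balanced beam splitter. It keeps the output whose annihilation operator is $(a\otimes I+I\otimes a)/\sqrt2$, and measures whether this output lies in $\mathbb C^d$. If so, it forwards the output. Otherwise it forwards $|0\rangle$. Let $f(\rho)$ be the resulting state when both inputs are $\rho$.

Define the moments $\mu_{rs}=\operatorname{tr}(\rho\,a^{\dagger r}a^s)$. Set $K_0=K_1=1$, $K_2=2$, and
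$$K_t=4\Big(1+2^{t/2}\max_{0<i<t}K_iK_{t-i}\Big),\qquad t\ge3 .$$
For $0<M^2\le\nu$, put $W_{rs}=M^{|r-s|}\nu^{\min(r,s)}$. Let $\mathcal R(M,\nu)$ be the set of states on $\mathbb C^d$ such that
$$\mu_{11}\le\nu,\qquad |\mu_{rs}|\le K_{r+s}W_{rs}\quad\text{for all } r,s .$$
These sets play the role of an invariant region.

*Proposition 1*: There is $\bar\nu>0$, depending only on $d$, with the following property. If $\rho\in\mathcal R(M,\nu)$, $\nu\le\bar\nu$, and $|\mu_{01}|\le3M/4$, then $f(\rho)\in\mathcal R(\sqrt2M,\nu+M^2)$. Moreover, the moment $\mu'_{01}$ of $f(\rho)$ satisfies
$$|\mu'_{01}-\sqrt2\,\mu_{01}|\le C\nu^{d-1}M. \tag{2}$$

*Proof.* Let $\tilde\rho$ be the kept output before the measurement. It is supported on $|0\rangle,\dots,|2d-2\rangle$, and its moments are
$$\tilde\mu_{rs}=2^{-(r+s)/2}\sum_{r',s'}\binom r{r'}\binom s{s'}\mu_{r's'}\,\mu_{r-r',s-s'}. \tag{3}$$
Since $M^2\le\nu$, we have $W_{r's'}W_{r-r',s-s'}\le W_{rs}$. Hence $|\tilde\mu_{rs}|\le CW_{rs}$.

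Moments and matrix entries are related by
$$\tilde\mu_{rs}=\sum_{i\ge0}\frac{\sqrt{(r+i)!\,(s+i)!}}{i!}\,\langle s+i|\tilde\rho|r+i\rangle . \tag{4}$$
This is a finite triangular system, and $W_{r+i,s+i}=\nu^iW_{rs}$. Downward induction gives $|\langle s|\tilde\rho|r\rangle|\le CW_{rs}$.

For $(r,s)\ne(0,0)$, the moment $\mu'_{rs}$ of $f(\rho)$ is obtained by deleting from (4) the terms with $\max(r,s)+i\ge d$. It vanishes if $\max(r,s)\ge d$. Otherwise,
$$|\mu'_{rs}-\tilde\mu_{rs}|\le C\nu^{\,d-\max(r,s)}W_{rs}\le W_{rs}/4 \tag{5}$$
when $\bar\nu$ is small. We now check the moments in order of degree.

For degree one, $\tilde\mu_{01}=\sqrt2\mu_{01}$. Thus (5) gives both (2) and $|\mu'_{01}|\le\sqrt2M$.

For degree two, the terms deleted from $\tilde\mu_{11}$ are nonnegative, so $\mu'_{11}\le\mu_{11}+|\mu_{01}|^2\le\nu+M^2$. Also $\tilde\mu_{02}=\mu_{02}+\mu_{01}^2$, so $|\mu'_{02}|\le4M^2=K_2(\sqrt2M)^2$.

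For degree $t=r+s\ge3$, separating the two extreme terms of (3) gives
$$|\mu'_{rs}|\le\Big(2^{1-t/2}K_t+2^{t/2}\max_{0<i<t}K_iK_{t-i}+1\Big)W_{rs}\le K_tW_{rs}.$$
This suffices because $W_{rs}$ increases with $M$ and $\nu$. ∎

Next we consider arbitrary rules. A *scored tree* is a balanced binary tree without failures, with arbitrary channels at the relays, in which every node outputs a state on $\mathbb C^d$. Its leaves hold independent finite-valued variables $X_u$. Leaf $u$ sends a state that depends on $X_u$ and has a *score* $S_u$, which is a real function of $X_u$ with mean zero.

For a node $v$, let $S_v$ be the sum of the scores below it, and let $\rho_v(X)$ be its message given the data. Put
$$\rho_v=\mathbb E\,\rho_v(X),\qquad \dot\rho_v=\mathbb E\,[S_v\,\rho_v(X)] .$$
Let $A_v$ be the Hermitian solution of $\dot\rho_v=(A_v\rho_v+\rho_vA_v)/2$ that vanishes off the support of $\rho_v$. The *quantum Fisher information* [18] of the message is
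$$J_v=\operatorname{tr}\rho_vA_v^2=\operatorname{tr}\dot\rho_vA_v .$$
It is a nonnegative quadratic form in the scores. By the Cauchy–Schwarz inequality, $J_v\le\mathbb ES_v^2$. Note also that $\operatorname{tr}\rho_vA_v=0$.

A score has *scale* $\sigma$ if $\mathbb ES^2\le\sigma^2$ and $\mathbb ES^4\le3\sigma^4$. A sum of $t$ independent scores of scale $\sigma$ has scale $\sigma\sqrt t$.

*Proposition 2*: There is $\tau_0>0$, depending only on $d$, such that the following holds for $0<\tau\le\tau_0$. Consider a scored tree of height $L=\lceil20d\log(1/\tau)\rceil$ with scores of scale $2^{-L/2}$. Let $j\le1$ be the sum of $J_u$ over the leaves. Let $\Delta_\ell$ be the sum of $J_{w'}+J_{w''}-J_w$ over the nodes $w$ at depth $\ell$, where $w',w''$ are the children of $w$. Then $\Delta_\ell\ge0$ and, with $\delta_\ell=2^{-0.15\ell}$,
$$\sum_{\ell=0}^{L-1}(L\tau+\delta_\ell)\,\Delta_\ell\ge c\,\tau^{d-1}(j-2\tau). \tag{6}$$
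If all messages are classical, then $\sum_\ell\Delta_\ell\ge c\,(j-2\tau)$.

The proof compares the root operator $A$ with the sum $B$ of the leaf operators. The first has at most $d$ eigenvalues, while the second is nearly Gaussian. A small loss of information would force $B$ to nearly satisfy the characteristic equation of $A$, which is impossible.

*Proof.* **Step 1: the loss as a squared distance.** For a leaf $u$, write $\rho_u=\sum_s\lambda_s|s\rangle\langle s|$ with all $\lambda_s>0$. Purify it as $\Psi_u=\sum_s\sqrt{\lambda_s}\,|s\rangle|s\rangle$, and call the second factor its *reference*. Realize each relay as a unitary on its inputs and a fresh pure ancilla, with one tensor factor as the output.

Let $\Psi$ be the product of all the $\Psi_u$ and all the ancilla states. Let $\Psi_w$ be the factor belonging to the subtree of $w$. Conjugating by the unitaries, we regard $A_w$ as a Hermitian operator on the leaf messages and ancillas of that subtree. It still has at most $d$ distinct eigenvalues.

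Put $D_w=A_w-A_{w'}-A_{w''}$ and $e_w=D_w\Psi_w$, so that $e_w\perp\Psi_w$. Let $\sigma$ be the product state of the inputs and the ancilla of $w$. Its derivative $\dot\sigma$ is half the anticommutator of $\sigma$ with $A_{w'}+A_{w''}$. Therefore
$$\operatorname{Re}\langle A_w\Psi,(A_{w'}+A_{w''})\Psi\rangle=\operatorname{tr}\dot\rho_wA_w=J_w .$$
It follows that
$$\|e_w\|^2=J_{w'}+J_{w''}-J_w,\qquad \Delta_\ell=\sum_{w\text{ at depth }\ell}\|e_w\|^2\ge0 . \tag{7}$$

**Step 2: reduction to bounded scores.** Let $b=2^{-0.4L}\le\tau^{8d}$. Replace each score by the centered version of $S_u\mathbf 1\{|S_u|\le b\}$, leaving the messages unchanged. The variances do not increase. The discarded parts have total variance at most
$$2^L\cdot3\cdot4^{-L}/b^2\le3\tau^{4d}.$$
At each depth, $(\sum_wJ_w)^{1/2}$ is a seminorm of the scores, bounded by their total standard deviation. Hence $j$ and each $\Delta_\ell$ change by at most $C\tau^{2d}$.

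The weights in (6) sum to at most $L^2\tau+C\le C$. For small $\tau_0$, it therefore suffices to prove both inequalities with $j$ in place of $j-2\tau$, under the assumptions
$$|S_u|\le2b,\qquad \mathbb ES_u^2\le2^{-L},\qquad j\ge\tau .$$
Indeed, if the new $j$ is below $\tau$, then the old one is below $2\tau$ and there is nothing to prove.

**Step 3: moving the leaf operators to the references.** Fix a leaf and work in the eigenbasis of its state. Positivity of $\rho_u(X)$ and the Cauchy–Schwarz inequality give
$$|\dot\rho_{st}|^2\le\lambda_s\,\mathbb E\big[S_u^2\,\rho_u(X)_{tt}\big]\le4b^2\lambda_s\lambda_t . \tag{8}$$
The entries of $A_u$ are $A_{st}=2\dot\rho_{st}/(\lambda_s+\lambda_t)$. Define an operator $G_u$ on the reference by $G_{ts}=A_{st}\sqrt{\lambda_t/\lambda_s}$. Then $G_u\Psi=A_u\Psi$. By (8),
$$\|A_u\|,\ \|G_u\|\le Cb,\qquad \|G_u^\dagger\Psi\|^2\le4\sum_{s,t}\frac{|\dot\rho_{st}|^2}{\lambda_s}\le4d\,2^{-L}.$$

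Let $B_w$ and $G_w$ be the sums of $A_u$ and of $G_u$ over the leaves below $w$. Let $A$ and $B$ denote $A_w$ and $B_w$ at the root, and put $\bar B_w=B-B_w$. Operators on the references commute with those on the messages and ancillas. Hence $B_w^r\Psi=G_w^r\Psi$ for every $r$.

We need a moment bound. Let $Y=\sum_uY_u$, where $Y_u$ acts on leaf $u$ and its reference, has mean zero in $\Psi$, and has norm at most $b'$. Put $\sigma_u=\max(\|Y_u\Psi\|,\|Y_u^\dagger\Psi\|)$. Any product $Q$ of $r$ factors, each equal to $Y$ or $Y^\dagger$, satisfies
$$\|Q\Psi\|\le C_r\Big(\big(\textstyle\sum_u\sigma_u^2\big)^{1/2}+b'\Big)^r .$$
To see this, expand $\|Q\Psi\|^2$. A term vanishes if some leaf occurs in it exactly once. A leaf that occurs $t\ge2$ times contributes a factor of at most $\sigma_u^2b'^{\,t-2}$. Summing over the partitions of the $2r$ positions gives the bound.

For $w$ at depth $\ell$ and $r\le d$, we obtain
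$$\|\bar B_w^r\Psi\|\le Cj^{r/2},\qquad \|G_w^{\dagger r}\Psi\|\le C2^{-0.4r\ell},\qquad \|G_wG_w^\dagger\Psi\|\le C2^{-0.8\ell}. \tag{9}$$

**Step 4: comparison of $A$ and $B$.** Define the seminorm
$$\|\xi\|_*=\sup_V|\langle V\Psi,\xi\rangle|,$$
where $V$ ranges over the contractions on the messages and ancillas. It is at most $\|\xi\|$, and applying such a contraction to $\xi$ does not increase it. For an operator $R$ on the references,
$$\|R\xi\|_*\le\|R^\dagger\Psi\|\,\|\xi\|. \tag{10}$$

We claim that for $0\le i<d$,
$$\Big\|\sum_{w\text{ at depth }\ell}D_wB^i\Psi\Big\|_*\le C\sqrt{\Delta_\ell}\,\big(j^{i/2}+\delta_\ell\big). \tag{11}$$
In proving this, all sums over $w$ are at depth $\ell$. Write $\Psi=\Psi_w\otimes\bar\Psi_w$. Then
$$D_wB^i\Psi=\sum_{r=0}^i\binom ir\,(G_w^re_w)\otimes(\bar B_w^{\,i-r}\bar\Psi_w).$$
We use two facts. First, $\sum_w\|e_w\|\le2^{\ell/2}\sqrt{\Delta_\ell}$ by (7). Second, any vectors $f_w\perp\Psi_w$ satisfy
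$$\Big\|\sum_wf_w\otimes\bar B_w^{\,s}\bar\Psi_w\Big\|^2\le(s+1)\sum_w\|f_w\|^2\,\|\bar B_w^{\,s}\Psi\|^2 . \tag{12}$$

To verify (12), split the space of each depth-$\ell$ subtree into $\mathbb C\Psi_w$ and its orthogonal complement. This splits the whole space into orthogonal components, indexed by the set of subtrees in which the complement is chosen. Summand $w$ involves only sets that contain $w$ and have at most $s+1$ elements. Each component thus receives at most $s+1$ summands, and (12) follows from the Cauchy–Schwarz inequality.

For $r=0$, (9) and (12) bound the sum over $w$ by $C\sqrt{\Delta_\ell}\,j^{i/2}$.

For $r\ge2$, (9) and (10) bound it by $C2^{-0.8\ell}\sum_w\|e_w\|\le C\delta_\ell\sqrt{\Delta_\ell}$.

For $r=1$, let $R_w=\Pi_wG_w$, where $\Pi_w$ is the spectral projection of $G_wG_w^\dagger$ onto $(\delta_\ell^2,\infty)$. Then
$$\|G_w-R_w\|\le\delta_\ell,\qquad \|R_w^\dagger\Psi\|\le\|G_wG_w^\dagger\Psi\|/\delta_\ell\le C\delta_\ell2^{-\ell/2}.$$
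Decompose $G_we_w=R_we_w+f_w+z_w\Psi_w$ with $f_w\perp\Psi_w$, so that $\|f_w\|\le\delta_\ell\|e_w\|$. By (10) and (12), respectively, the first two parts each contribute at most $C\delta_\ell\sqrt{\Delta_\ell}$.

Since $G_w$ commutes with $D_w$, the coefficient of the third part is
$$z_w=\langle D_w\Psi,B_w\Psi\rangle-\langle R_w^\dagger\Psi,D_w\Psi\rangle .$$
As $\sum_w\|B_w\Psi\|^2=j$, we have $\sum_w|z_w|\le\sqrt{\Delta_\ell}\,(\sqrt j+C\delta_\ell)$. The third part contributes at most this quantity times $Cj^{(i-1)/2}$. This proves (11).

**Step 5: the root has only $d$ eigenvalues.** Let $x_1,\dots,x_d$ list the eigenvalues of $A/\sqrt j$, with repetitions if necessary. Put
$$Z=B/\sqrt j,\qquad g(x)=\prod_{s=1}^d\frac{x-x_s}{1+|x_s|}.$$
In the state $\Psi$, the observable $Z$ has variance one and is a sum of independent centered terms bounded by $Cb/\sqrt j\le C\tau$. For small $\tau_0$, the Berry–Esseen theorem shows that each interval $[3t,3t+1]$, $t=0,\dots,d$, has probability at least $c$.

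One of these $d+1$ intervals is at distance at least $1$ from every $x_s$. On that interval $|g|\ge c$. Taking $V=\operatorname{sgn}g(Z)$ gives
$$\|g(Z)\Psi\|_*\ge\langle\Psi,|g(Z)|\Psi\rangle\ge c .$$

On the other hand, let $\Pi$ project onto the eigenspace of $x_s$, and put $g_s(x)=g(x)/(x-x_s)$. Then
$$\Pi\,g(Z)\Psi=j^{-1/2}\,\Pi\,(B-A)\,g_s(Z)\Psi .$$
The polynomial $g_s$ has degree $d-1$ and coefficients bounded by $1$. Also, $A-B$ is the sum of $D_w$ over all non-leaf nodes. Summing over the eigenspaces and using (11), we find that
$$c\le\sum_{\ell=0}^{L-1}\sqrt{\Delta_\ell}\,\big(j^{-1/2}+\delta_\ell\,j^{-d/2}\big).$$
By the Cauchy–Schwarz inequality, $c\le\sum_\ell\Delta_\ell\,(L/j+\delta_\ell/j^d)$. Multiplying by $\tau^{d-1}j$ and using $j\ge\tau$ proves (6).

If the messages are classical, then $A$ is the conditional expectation of $B$ given the root message. Hence $\sum_\ell\Delta_\ell=\mathbb E(A-B)^2$. The interval found above shows that this is at least $cj$. ∎

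Iterating Proposition 2 bounds the information that reaches the top of a tall tree.

*Proposition 3*: In a scored tree of height $m\ge1$ with scores of scale $1$, the root has
$$J\le C\,2^m\,m^{-1/(d-1)} .$$
If all messages are classical, then $J\le C\,2^me^{-c\sqrt m}$.

*Proof.* Let $j_k$ be $2^{-m}$ times the sum of $J_v$ over the nodes of height $k$. This sequence is nonincreasing, and $j_0\le1$.

For a node of height $k\ge L$, treat its descendants $L$ levels below as leaves, and multiply their scores by $2^{-k/2}$. Apply (6) and average over the nodes of height $k$. This gives
$$\sum_{\ell=0}^{L-1}(L\tau+\delta_\ell)(j_{k-\ell-1}-j_{k-\ell})\ge c\,\tau^{d-1}(j_{k-L}-2\tau).$$
Suppose that $j_{k_2}\ge3\tau$, and sum over $k_1+L\le k\le k_2$. The left side telescopes to at most $Cj_{k_1}$. Hence
$$k_2-k_1\le L+Cj_{k_1}\tau^{-d}.$$

Thus $j_k$ falls below $3\tau_0$ within $C$ levels. For each $\tau\le\tau_0$, it falls from $6\tau$ to below $3\tau$ within $C\tau^{-(d-1)}$ further levels. Summing over $\tau=\tau_0/2,\tau_0/4,\dots$ gives $j_m\le Cm^{-1/(d-1)}$.

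In the classical case, the same averaging gives $j_{k-L}-j_k\ge c\,(j_{k-L}-2\tau)$. Each halving then takes at most $C\log(1/\tau)$ levels, which gives the second bound. ∎

## 4. Error probability bounds

We use standard properties of the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ [18]–[20]. It is multiplicative under tensor products and does not decrease under channels. Every test between $\rho$ and $\sigma$ has total error probability at least $F^2/2$. Along a smooth curve of states of constant rank, with quantum Fisher information $J(\theta)$, the endpoints satisfy
$$\arccos F\le\tfrac12\int\sqrt{J(\theta)}\,d\theta . \tag{13}$$

**Theorem 1.** *Under (1), every $d\ge2$ satisfies*
$$\log P_N^{-1}\le C(1+T).$$
*There is a constant $T_0$, depending only on $d$, such that $T\ge T_0$ implies*
$$\log P_N^{-1}\ge c\sqrt T .$$
*For classical strategies, the first bound holds with $n\eta^2e^{-c\sqrt{\log(2/\eta)}}$ in place of $T$.*

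*Proof.* We begin with the construction. Up to stage 0, each relay forwards the bit of the leftmost working sensor below it. At a stage-0 node, let $X$ be this bit minus $(\alpha_0+1-\beta_0)/2$, and let $X=0$ if there is no bit. Then $|X|\le1$. Its mean is $-\pi\eta/2$ under $H_0$ and $\pi\eta/2$ under $H_1$, where $\pi\ge1-1/e$ is the probability of having data.

Let $\nu_*$ be a small constant and put $p=\nu_*/\Lambda$. A stage-0 node sends the state
$$(1-p)|0\rangle\langle0|+p|1\rangle\langle1|+X\sqrt{p(1-p)}\,\big(|0\rangle\langle1|+|1\rangle\langle0|\big).$$
Higher relays use the rule of Proposition 1. If a child is silent, its parent prepares the state that the child would send when every $X$ below it is zero. Under each hypothesis, the stage-$k$ messages are then independent copies of a state $\rho_k$, and $\rho_{k+1}=f(\rho_k)$.

Put $M_k=2^{k/2}\sqrt{p(1-p)}\,\pi\eta$ and $\nu_k=p+M_k^2$. Then $\rho_0\in\mathcal R(M_0,\nu_0)$, with $\mu_{01}=\pm M_0/2$. Let $k_*$ be the last index with $M_k^2\le\nu_*$. We have
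$$2^{k_*}\le8\Lambda/\eta^2,\qquad k_*\le4\log(2/\eta)=4\Lambda^{d-1}.$$
Therefore
$$\sum_{k<k_*}\nu_k^{d-1}\le C\big(k_*p^{d-1}+\nu_*^{d-1}\big)\le C\nu_* ,$$
with $C$ independent of $\nu_*$.

Choose $\nu_*$ small enough. By induction with Proposition 1, for every $k\le k_*$ we have $\rho_k\in\mathcal R(M_k,\nu_k)$, and $\mu_{01}/M_k$ stays within $1/4$ of its initial value. At stage $k_*$, the real part of $\mu_{01}$ is thus at most $-c$ under $H_0$ and at least $c$ under $H_1$.

Each stage-$k_*$ node now performs the two-outcome measurement $\frac12\big(I\pm(a+a^\dagger)/(2\sqrt d)\big)$, compressed to $\mathbb C^d$. This yields a bit with both error probabilities at most $\frac12-c$. By adding noise we make both equal to $\frac12-c$.

Repeated likelihood-ratio fusion drives both error probabilities to $0$ whenever their sum is below $1$ [5]. So a constant number of levels brings both below $1/8$. After that, an AND level followed by an OR level changes a common error bound $\varepsilon$ to $4\varepsilon^2$. Since $2^{h-k_*}\ge T/16$, we obtain $\log P_N^{-1}\ge c\sqrt T$ for $T\ge T_0$.

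We turn to the converse. The complete data, including the failure pattern, have fidelity at least $e^{-Cn\eta^2}$ between the two hypotheses. This proves the bound if $n\le1/\eta$, or if $\eta$ exceeds a small constant $\eta_0$.

In the remaining case, let $k=\lfloor\log(1/\eta)\rfloor\le h$ and $m=\lfloor k/2\rfloor$. Condition on the failure pattern, and regard silent nodes as sending a fixed state. Let each working sensor produce a $1$ with probability $\theta\in[\alpha_0,1-\beta_0]$. Take as its score the derivative of its log-likelihood in $\theta$, which is bounded by $1/\gamma$. Then $\dot\rho_v$ is the derivative of $\rho_v$ in $\theta$, and the rank of $\rho_v$ does not depend on $\theta$.

For a stage-$k$ node $v$, treat its descendants $m$ levels below as leaves. Let $n_v^*$ be the largest number of working sensors under any one of them. Proposition 3 gives $J_v\le Cn_v^*2^m/\Lambda$ for every $\theta$. By (13), the fidelity between the two possible messages of $v$ is at least
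$$\max(1-\xi_v,0),\qquad \xi_v=C\eta^2n_v^*2^m/\Lambda .$$

The variable $n_v^*$ is the maximum of $2^m$ binomial variables with means below $2^{k-m+1}$. Bounding its exponential by the sum of their exponentials gives
$$\mathbb En_v^*\le m+(e-1)2^{k-m+1}\le C2^{k-m}.$$
Hence $\mathbb E\xi_v\le C\eta^22^k/\Lambda\le1/2$ when $\eta_0$ is small.

The $\xi_v$ are independent. The joint fidelity $F$ of the $2^{h-k}$ stage-$k$ messages, averaged over failure patterns, therefore satisfies
$$\mathbb EF\ge(1-\mathbb E\xi_v)^{2^{h-k}}\ge e^{-CT}.$$
Thus $P_N\ge\frac12e^{-2CT}$. The classical bound follows in the same way from the second part of Proposition 3. ∎

For qubits we can say more when $T$ is large. Fix the failure pattern, and let $\rho_0,\rho_1$ now denote a node's message under the two hypotheses. These states have the same support. If they differ, the line through them meets the Bloch sphere in two pure states $\sigma_0,\sigma_1$, and
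$$\rho_0=(1-\alpha)\sigma_0+\alpha\sigma_1,\qquad \rho_1=\beta\sigma_0+(1-\beta)\sigma_1,$$
with $\alpha,\beta>0$ and $\alpha+\beta<1$. If they coincide, put $\alpha=\beta=1/2$ and $\sigma_0=\sigma_1=\rho_0$.

In either case the message can be prepared from a *hidden bit* with error probabilities $\alpha,\beta$. Define the *strength* of the message by $\zeta=\sqrt{\ln\alpha\,\ln\beta}$. Every test on the message has total error probability at least $\alpha+\beta\ge e^{-\zeta}$.

*Proposition 4*: Suppose that a qubit message of strength $\zeta>2$ is prepared from a finite-valued variable $Y$ whose laws $p_0,p_1$ have the same support. Then some likelihood-ratio threshold test on $Y$ has error probabilities at most $\alpha^{1-2/\zeta}$ and $\beta^{1-2/\zeta}$. Consequently, a qubit relay whose inputs have strengths $\zeta_1,\zeta_2$ always produces a message of strength
$$\zeta\le\sqrt{\zeta_1^2+\zeta_2^2}+2. \tag{14}$$

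*Proof.* Write $\sigma_i=|v_i\rangle\langle v_i|$, and let $u_0,u_1$ be the basis dual to $v_0,v_1$. Since $I=|v_0\rangle\langle u_0|+|v_1\rangle\langle u_1|$, every state $\rho$ satisfies
$$1=\|\sqrt\rho\|_2\le\sqrt{\langle u_0|\rho|u_0\rangle}+\sqrt{\langle u_1|\rho|u_1\rangle}.$$
Also $\langle u_1|\rho_0|u_1\rangle=\alpha$ and $\langle u_0|\rho_1|u_0\rangle=\beta$. Hence $\phi(Y)=\min\{1,\sqrt{\langle u_1|\rho(Y)|u_1\rangle}\}$ satisfies
$$\mathbb E_0\,\phi^2\le\alpha,\qquad \mathbb E_1(1-\phi)^2\le\beta . \tag{15}$$

The function $\phi_\lambda=\lambda p_1/(p_0+\lambda p_1)$ minimizes $\mathbb E_0\phi^2+\lambda\mathbb E_1(1-\phi)^2$. Choose $\lambda>0$ so that $\mathbb E_0\phi_\lambda^2=\alpha$. Then $\phi_\lambda$ also satisfies (15).

Put $x=-\ln\alpha$ and $y=-\ln\beta$, and decide $H_1$ when $\phi_\lambda\ge y/(x+y)$. By Markov's inequality and $\ln(1+t)\le\sqrt t$, the Type I error probability is at most
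$$\alpha(1+x/y)^2\le e^{-x+2\sqrt{x/y}}=\alpha^{1-2/\zeta}.$$
The Type II bound is symmetric.

To prove (14), assume that $\zeta>2$ and let $Y$ be the pair of hidden bits of the children. Write their error probabilities as $e^{-x_i},e^{-y_i}$. The test is monotone and nonconstant, so it is one of the two bits, their AND, or their OR. For AND, the product of its two error exponents is at most
$$(x_1+x_2)\min(y_1,y_2)\le x_1y_1+x_2y_2 .$$
OR is symmetric, and a single bit obeys the same bound. Thus $(\zeta-2)^2\le\zeta_1^2+\zeta_2^2$. ∎

**Theorem 2.** *Under (1), if $d=2$ and $T\ge T_0$, then*
$$c\,\eta\sqrt{\frac{n}{\log(2/\eta)}}\ \le\ \log P_N^{-1}\ \le\ C\,\eta\sqrt n .$$

*Proof.* The left inequality is part of Theorem 1. For the right one, we may assume that $T_0\ge1$. Put $\ell=\lceil\log(n\eta^2)\rceil$, so that $0\le\ell\le\log N$. Fix the failure pattern.

Let $v$ be a node at depth $\ell$ with $n_v$ working sensors below it. Both Kullback–Leibler divergences between the laws of their bits are at most $K=C\eta^2n_v$. By data processing, a test on these bits with error probabilities $e^{-x},e^{-y}$ satisfies
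$$(1-e^{-y})x\le K+1,\qquad (1-e^{-x})y\le K+1 .$$
Considering separately $\min(x,y)\ge1$ and $\min(x,y)<1$ gives $xy\le4(K+1)^2$. By Proposition 4, $\zeta_v\le2K+4$. Since $n_v$ is binomial and $\eta^2\mathbb En_v\le1$, we get $\mathbb E\zeta_v^2\le C$.

Regard the final decision as a qubit message. Applying (14) and Minkowski's inequality level by level, we obtain
$$\zeta_{\rm root}\le\Big(\sum_{v\text{ at depth }\ell}\zeta_v^2\Big)^{1/2}+2\sum_{i<\ell}2^{i/2}.$$
Hence $\mathbb E\zeta_{\rm root}\le C2^{\ell/2}\le C\eta\sqrt n$. By Jensen's inequality, every strategy has total error probability at least $\mathbb Ee^{-\zeta_{\rm root}}\ge e^{-C\eta\sqrt n}$. ∎

## 5. Asymptotic Rates

We first keep the sensors fixed, and then let them deteriorate as $N$ grows.

### 5.1. Asymptotic decay rate

*Proposition 5*: If $d=2$ and $\alpha_0,\beta_0,q_0$ are fixed and satisfy (1), then $\log P_N^{-1}=\Theta(\sqrt N)$.

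*Proof.* Both $n$ and $T$ are proportional to $N$, so Theorem 2 applies for large $N$. ∎

Thus qubits have the same decay exponent as the one-bit rules of [6], [7]. They improve the dependence on the quality of the sensors. By Theorems 1 and 2, the least expected number of working sensors that gives $P_N\le\varepsilon$, for sufficiently small $\varepsilon$, lies between
$$c\,\eta^{-2}\log^2(1/\varepsilon)\qquad\text{and}\qquad C\,\eta^{-2}\log(2/\eta)\,\log^2(1/\varepsilon).$$

### 5.2. Asymptotically bad sensors

Now let $\alpha_0,\beta_0$, and $q_0$ depend on $N$ in any way that respects (1) with $\gamma$ fixed. In particular, $q_0\to1$ and $\eta\to0$ may occur together.

*Proposition 6*: For each fixed $d\ge2$, we have $P_N\to0$ if and only if
$$\frac{N(1-q_0)\,\eta^2}{(\log(2/\eta))^{1/(d-1)}}\to\infty .$$

*Proof.* The displayed ratio is $T$. If $T\to\infty$, then $\log P_N^{-1}\ge c\sqrt T\to\infty$. If $T$ is bounded along a subsequence, then so is $\log P_N^{-1}$, by the converse in Theorem 1. ∎

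For qubits with fixed $q_0$, the condition reads $\eta=\omega(\sqrt{(\log N)/N})$.

*Proposition 7*: Suppose that $n\to\infty$ and $\eta=(\log n)/\sqrt n$. One qubit per link gives $P_N\to0$. For every fixed classical alphabet, the total error probability of every strategy stays bounded away from $0$.

*Proof.* For $d=2$, the ratio $T$ is of order $\log n$, so Proposition 6 applies. For classical messages, $n\eta^2e^{-c\sqrt{\log(2/\eta)}}\to0$, so the last part of Theorem 1 applies. ∎

## 6. Conclusion

We have determined when a balanced binary relay tree with noiseless $d$-dimensional quantum messages can detect reliably from independent crummy sensors that satisfy (1). Compared with a centralized detector, it needs more sensors by a factor of exact order $(\log(1/\eta))^{1/(d-1)}$ as $\eta\to0$. A single qubit per link therefore succeeds with sensors too weak for any fixed classical alphabet. For fixed sensors, its decay exponent remains $\sqrt N$.

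The two bounds of Theorem 2 differ by a factor $\sqrt{\log(2/\eta)}$, and we have not determined the decay exponent for $d\ge3$. Noisy links and prior entanglement are outside our model.
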